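# Two Unknown Students Make Safe Manipulation of College-Proposing Deferred Acceptance NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aziz, Seedig and von Wedel studied how a college that knows everybody's preferences can manipulate the Deferred Acceptance Algorithm (DAA). They found the problem polynomial when students propose, and fixed-parameter tractable in the college's capacity when colleges propose. We show how far these results extend when some preferences are unknown. As in their model, lists are strict and complete, capacities are fixed, and outcomes are compared by responsive dominance. A *safe manipulation* is a report that is at least as good as the truth at every possible profile and better at some. When colleges propose, deciding whether one exists is NP-complete as soon as two students' lists are unknown, for every fixed capacity of at least two. When students propose, it is polynomial for any capacity and any fixed number of unknown students. With arbitrarily many unknown students, the two problems are $\Sigma_2^p$-complete and $\Theta_2^p$-complete respectively.

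## 1 Introduction

Clearinghouses that assign students to colleges or doctors to hospitals commonly use the *deferred acceptance algorithm* (DAA) of Gale and Shapley [3]. Its outcome is stable for the reported preferences. However, a college with several seats can sometimes gain by misreporting, whichever side proposes [13].

Aziz, Seedig and von Wedel [1] asked whether such a misreport is hard to compute. They found the problem polynomial for student-proposing DAA, and fixed-parameter tractable in the capacity $q$ of the college for college-proposing DAA. Both results assume that the college knows every other list. A college that is unsure about some lists has to submit one ranking for several possible markets, and a ranking that helps in one may hurt in another. This raises two questions: *Can a college still find a misreport efficiently if it must not risk a loss? Does the answer depend on which side proposes?*

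We keep the model of [1], with strict and complete lists, fixed capacities and responsive dominance. We call a report a *safe manipulation* if it is at least as good as the truth at every profile that the college considers possible, and better at one of them.

Our main result is that the tractability of college-proposing DAA does not survive a very small gap in the college's knowledge. For every fixed $q\ge2$, deciding whether a safe manipulation exists is NP-complete when all lists but those of two students are known (Theorem 5). The condition $q\ge 2$ is necessary, since a proposing college with one seat never gains. If the number of unknown students is unbounded, the problem is $\Sigma_2^p$-complete (Theorem 6).

Student-proposing DAA behaves differently. If a safe manipulation exists, then there is one that gives up only a single student, the same in all profiles (Theorem 1). This yields a polynomial algorithm, for any capacity, when the possible profiles are listed explicitly or the number of unknown students is fixed (Theorem 2). We also find the limits of this extension. With unboundedly many unknown students the problem is $\Theta_2^p$-complete (Theorem 3). With three unknown students, it is NP-complete to decide whether a safe report can gain at a prescribed profile (Theorem 4).

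## 2 Related Work

Teo, Sethuraman and Tan [18] compute an optimal complete list for one woman in a marriage market. Vaish and Garg [19] show that she needs to move only one man. Aziz, Seedig and von Wedel [1] treat colleges, and Theorem 1 extends their principle that rejecting one match suffices from one profile to any set of profiles. Our proofs do not rely on their results. Other work considers accomplices [7] and capacity changes [4]. Hardness is known for coalitions whose members must all gain [16], and for a stable procedure designed to resist manipulation [12]. These papers assume that the other agents' lists are known.

Roth and Rothblum [15] study truncation by participants with little information. Our notion of safe manipulation is the *dominating manipulation* of Conitzer, Walsh and Xia [2], who prove NP-hardness for several voting rules. The closest work on matching is by Hartman, Segal-Halevi and Tao [5]. They ask how many agents a manipulator must know before a safe manipulation can exist, and show that five can suffice in one-to-one DAA with complete lists. To our knowledge, the complexity of deciding whether a safe manipulation of DAA exists has not been determined before.

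Several of our tools have familiar sources. The properties in Lemma 1 are substitutability, the law of aggregate demand and their standard consequences (see [6]), here applied to the rest of the market as a whole. Rejection chains are central in [1, 8]. Our networks follow the idea, due to Mayr and Subramanian [9], that stable matching can simulate circuits without fan-out. The greedy step in Lemma 5 is the usual one for AND/OR precedence constraints [11].

## 3 Model

A market has a set $C$ of colleges with known capacities and a set $S$ of students. The manipulating college $c$ has capacity $q$ and a true ranking $>$ of $S$. A *profile* $P$ gives every other agent a strict and complete list. A *report* $\pi$ is a linear order on $S$, and $\mu_P(\pi)$ is the set of students that DAA assigns to $c$. The truthful outcome is $B_P=\mu_P(>)$. A *prefix* of an order is the set of its first $i$ students, for some $i$. We write $X+x$ and $X-x$ for adding and removing an element.

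We write $T\succeq B$ if every prefix of $>$ contains at least as many members of $T$ as of $B$. This is responsive dominance: $T$ is at least as good as $B$ under every responsive extension of $>$. We use the following immediate consequence.

> **(D)** If $T\succeq B$, $|T|=|B|$ and $T\neq B$, then the worst student in the symmetric difference of $T$ and $B$ belongs to $B$.

The college knows that the profile lies in a set $\mathcal P$. A report $\pi$ is *safe* if $\mu_P(\pi)\succeq B_P$ for all $P\in\mathcal P$. A safe report *gains* at $P$ if $\mu_P(\pi)\ne B_P$. A *safe manipulation* is a safe report that gains at some $P\in\mathcal P$. The problem **Safe Manipulation** asks whether one exists.

The set $\mathcal P$ is given in one of two ways. It may be an *explicit list* of profiles. Alternatively, the input names a set $Z$ of $d$ *unknown students* and gives all other lists, and $\mathcal P$ contains every profile that agrees with the given lists. The setting of [1] is $d=0$.

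The class $\Theta_2^p$ consists of the problems solvable in polynomial time with nonadaptive NP queries. It is strictly contained in $\Sigma_2^p$ unless the polynomial hierarchy collapses.

## 4 Deferred Acceptance Algorithms

In student-proposing DAA, students apply in order of preference and each college holds its best applicants up to its capacity. In college-proposing DAA, colleges with vacancies make offers in order of preference and each student holds her best offer.

We use two classical facts. The outcome does not depend on the order in which proposals and rejections are carried out [3, 10]. A college that has a vacancy in some stable matching gets the same students in all stable matchings [14].

**The students a college can keep.** For $X\subseteq S$, let $M_P(X)$ be the market in which $c$ has capacity $|S|+1$ and finds exactly the students in $X$ acceptable. All its stable matchings give $c$ the same set $K_P(X)\subseteq X$, which one run of DAA computes. Let $r_P(X)=|K_P(X)|$. We omit the index $P$ when it is clear.

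**Lemma 1.** *The following hold for all $X,Y\subseteq S$.*

- **(K1)** *If $X\subseteq Y$, then $K(Y)\cap X\subseteq K(X)$ and $r(X)\le r(Y)$.*
- **(K2)** *If $K(Y)\subseteq X\subseteq Y$, then $K(X)=K(Y)$.*
- **(K3)** *$K(X\cup Y)=K(K(X)\cup Y)$. In particular, $r(X+x)\le r(X)+1$.*

*Proof.* For (K1), run student-proposing DAA in $M(Y)$. Then let $c$ reject all present and future applicants outside $X$, and continue. The resulting matching is stable in $M(X)$. College $c$ has kept $K(Y)\cap X$. No other college holds fewer students than before, and unmatched students have stayed unmatched. So $c$ holds at most $r(Y)$ students.

In (K2), property (K1) gives $K(Y)\subseteq K(X)$ and $r(X)\le r(Y)$, so the sets are equal. For (K3), property (K1) gives $K(X\cup Y)\subseteq K(X)\cup Y$, and (K2) applies. ∎

A student $s$ is *available* at $P$ if $K_P(\{s\})=\{s\}$. By (K1), every set $K_P(X)$ consists of available students.

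**Cutoffs.** Both variants of DAA are described by the same function $K$.

**Lemma 2.** *We have $\mu_P(\pi)=K_P(X)$ for the following prefix $X$ of $\pi$.*

1. *If colleges propose, $X$ is the shortest prefix with $r(X)=q$, or $X=S$ if there is none.*
2. *If students propose, $X$ is the longest prefix with $r(X)\le q$.*

*Proof.* (1) Let $c$ make one offer at a time, and let the other colleges finish in between. After offers to a prefix $X$, the tentative matching is stable in $M(X)$, so $c$ holds $K(X)$. The run ends when this set has $q$ members or $X=S$.

(2) Start with $X=S$ and let $c$ postpone all rejections, so that it holds $K(S)$. While $r(X)>q$, delete the last student $x$ from $X$ and continue as in the proof of (K1). At that moment $c$ holds at least $q$ students whom $\pi$ ranks above $x$, so it may reject $x$ now or whenever she applies. The run is complete once $r(X)\le q$. ∎

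We call $X$ the *cutoff* of $\pi$ at $P$. If $r_P(S)<q$ in case 1, or $r_P(S)\le q$ in case 2, all reports have the same outcome. Such profiles are easy to recognize, and we discard them from $\mathcal P$. At the remaining profiles every outcome has exactly $q$ members.

Let $L_P$ be the truthful cutoff, so that $B_P=K_P(L_P)$. Every outcome $T\succeq B_P$ is contained in $L_P$.

**Lemma 3.** *For fixed $d$, an instance with $d$ unknown students can be turned in polynomial time into an explicit list that has the same safe reports and the same safe manipulations.*

*Proof.* Fix an order on $C$. List the profiles of $\mathcal P$ in which each unknown student ranks at most four colleges first and the others in the fixed order. There are at most $(|C|+1)^{4d}$ of them.

Take any report $\pi$ and any $P\in\mathcal P$. By Lemma 2 and (K1), the outcomes $\mu_P(\pi)$ and $B_P$ are determined by the values of $K_P$ on at most four sets: the two cutoffs and one neighbouring prefix of each. For each such set $X$, fix a stable matching of $M_P(X)$.

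Let each unknown student rank her partners in these matchings first, in their old relative order, and the other colleges in the fixed order. In each matching, the set of colleges she prefers to her assignment can only shrink, so the matching stays stable. The new profile is on the list and has the same two outcomes as $P$. ∎

**Networks of rejection chains.** All our lower bounds use one construction. A *network* has disjoint sets $V$ of *visible*, $F$ of *fixed* and $Z$ of unknown students, and a loopless directed multigraph with a sink $o$. The arcs leaving each node are numbered $1,2,\dots$. An arc may be labelled with a sequence of distinct visible students. Arcs that we do not specify are unlabelled and lead to $o$. Every unknown student has a set of *entry nodes*, which always includes $o$.

In a *placement*, each unknown student puts one token on one of her entry nodes. The $k$-th token to reach a node other than $o$ leaves along its $k$-th arc and visits the students on the label in order. Given a set $X$, a token stops when it visits a member of $X$. If two tokens meet at a student, one stays and the other continues along its own arc.

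**Lemma 4.** *From a network one can build in polynomial time a market with unknown students $Z$ that has the following properties.*

1. *Only members of $V\cup F\cup Z$ are ever available.*
2. *Each profile determines a placement, in which every unknown student uses the first entry node on her list. Every placement arises in this way.*
3. *For $X\subseteq V\cup F$, the set $K_P(X)$ consists of $X\cap F$ and the students who end up holding a token.*

*An unknown student who lists $c$ first and $o$ second may be counted as a member of $F$.*

*Proof.* Add arcs to $o$ until every node $v\ne o$ has out-degree at least its in-degree plus $|Z|$. Each node becomes a college. The sink has capacity $|S|$, and any other node has capacity equal to its out-degree. Each arc becomes a student, called its *courier*. For each $s\in V$, add a student $s'$ and two colleges $h_s,e_s$ of capacity one. The lists begin as follows and are completed arbitrarily.

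| Agent | Beginning of the list |
|---|---|
| courier of an arc $v\to v'$ labelled $(s_1,\dots,s_k)$ | $v,\ h_{s_1},\dots,h_{s_k},\ v'$ |
| $s\in V$ | $h_s,\ c,\ e_s$ |
| $s'$ | $e_s,\ h_s$ |
| $f\in F$ | $c,\ o$ |
| $h_s$ | $s'$, the couriers with $s$ on their label, $s$ |
| $e_s$ | $s,\ s'$ |
| node $v\ne o$ | the couriers of incoming arcs and the unknown students who may enter at $v$; then the couriers of outgoing arcs by decreasing number |

Run student-proposing DAA in $M_P(X)$, beginning with the students outside $Z$. They fill every college except $c$ and $o$. An unknown student outside $X$ is then rejected everywhere until she reaches one of her entry nodes, which keeps her for good. The $k$-th accepted arrival at a node displaces the courier of its $k$-th arc.

The first courier to reach $h_s$ displaces $s$. If $s\in X$, then $s$ stays at $c$, and $h_s$ holds exactly one courier from then on. Otherwise $s$ displaces $s'$ from $e_s$. Then $s'$ takes the seat at $h_s$, so this courier and all later ones move on. Thus the couriers move exactly as the tokens do, which gives 2 and 3.

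For any $X\subseteq S$, no student outside $Z$ gets past the displayed part of her list. This gives 1. The last claim holds because such a student has the same displayed list as a member of $F$. ∎

In each of our networks, we first move all tokens along unlabelled arcs as far as possible. At most two tokens will then remain outside $o$, and their remaining routes will share no further node except $o$. The labels along such a route, concatenated, form the token's *itinerary*. Two itineraries will always be disjoint or both of length one. Lemma 4 then says that, for $X\subseteq V\cup F$,

$$K_P(X)=(X\cap F)\ \cup\ \{\text{the first member of }X\text{ on each itinerary that meets }X\}.\tag{1}$$

In particular, the available visible students are those on the itineraries.

**Illustrative example.** Let colleges propose, let $q=2$, and let $g>b>\ell$. Suppose the itineraries are $(\ell)$ and $(b,g)$. Truth gives $\{b,\ell\}$, because the offer to $b$ sets off a chain that takes $g$ away. The report $g,\ell,b$ gives the better set $\{g,\ell\}$. If instead the itineraries are $(g)$ and $(b,\ell)$, truth gives $\{g,b\}$. The same report now fills both seats too early and gives the worse set $\{g,\ell\}$.

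**Testing a formula.** Let $\chi$ be a CNF formula with $m$ clauses. Its *tester* is the following unlabelled part of a network.

- There is a node $[\lambda]$ for each literal $\lambda$, and a node for each clause.
- Each variable $x$ has $2m+2$ unknown students of its own, with entry nodes $[x]$, $[\bar x]$ and $o$.
- The first $m+1$ arcs of $[\lambda]$ lead to $o$. The next ones lead to the nodes of the clauses containing $\lambda$, one arc to each. Arc $2m+2$ is *spare*.
- The first arc of each clause node is an *output*.

Call a literal *on* if its node receives more than $m+1$ tokens. Opposite literals are never both on. If all $m$ outputs are used, the literals that are on satisfy $\chi$. Conversely, given a satisfying assignment, put all tokens on its true literals. This uses all outputs and the spare arcs of the true literals.

## 5 Manipulation of student-proposing DAA

We first show that only $|S|^2$ combinations of outcomes need to be considered, however large $\mathcal P$ is, and that each can be tested greedily. We then prove the lower bounds.

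**Targets.** Fix two students $b$ and $u$, and let $G=\{s:s>b\}$. For a profile with $b\in B_P$, put
$$A_P=K_P\big(G\cup(B_P-b)\big).$$
Since $G\cup(B_P-b)\subseteq L_P$, property (K1) shows that $A_P$ is either $B_P-b$, or $B_P-b+t$ for some $t>b$.

Call $P$ *critical* for $(b,u)$ if $b\in B_P$ and $K_P(B_P+u)\ne B_P$. The *target* $T_P$ is $A_P$ if $P$ is critical, and $B_P$ otherwise. A report *meets the targets* if $\mu_P(\pi)=T_P$ for all $P\in\mathcal P$.

**Ready students.** A student $x$ is *ready after* a set $Y$ if every $P\in\mathcal P$ with $r_P(Y)\le q$ satisfies one of the following:

- (a) $K_P(T_P+x)=T_P$;
- (b) $T_P\subseteq Y$ and $r_P(T_P+x)=q+1$.

A student who is ready after $Y$ is ready after every superset of $Y$. A *dead end* is a set $Y\ne S$ after which no student outside $Y$ is ready.

**Lemma 5.** *A report meets the targets if and only if every student is ready after the set of her predecessors. Such a report exists if and only if there is no dead end.*

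*Proof.* Fix $P$ and write $T=T_P$. Let $X$ be the cutoff of the report and $w$ the next student. The profile $P$ imposes a condition exactly on the students in $X+w$.

Suppose $K(X)=T$. Then (a) holds for all $x\in X$ by (K2), and (b) holds for $w$ by (K3).

Conversely, suppose the conditions hold. No $x\in X$ satisfies (b), because $r(X)\le q$. So all of them satisfy (a), and repeated use of (K3) gives $K(T\cup X)=T$. If $w$ satisfied (a) as well, we would get $r(X+w)\le r(T\cup X+w)=|T|\le q$, which is false. So $w$ satisfies (b). Hence $T\subseteq X$ and $K(X)=T$.

If there is no dead end, we can append ready students until the report is complete. If some report meets the targets and $Y\ne S$, then its first student outside $Y$ has all her predecessors in $Y$, so she is ready after $Y$. ∎

**Theorem 1.** *Under student-proposing DAA, and for any set $\mathcal P$ of profiles, $c$ has a safe manipulation if and only if there is a pair $(b,u)$ that has a critical profile and whose targets are met by some report.*

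*Proof.* Suppose a report meets the targets. Outcomes have $q$ members, so at critical profiles the report replaces $b$ by a better student. Elsewhere it changes nothing. It is therefore a safe manipulation if a critical profile exists.

Conversely, let $\pi$ be a safe manipulation. Let $b$ be the worst student who lies in $B_P\setminus\mu_P(\pi)$ for some $P$, and let $G=\{s:s>b\}$. We modify $\pi$ in two steps.

*Step 1.* Let $\pi'$ list $G$ in the true order, followed by the other students in the order of $\pi$. We claim that $\mu_P(\pi')=A_P$ if $b\in B_P\setminus\mu_P(\pi)$, and $\mu_P(\pi')=B_P$ otherwise.

If $r_P(G)>q$, then $\pi'$ has the truthful cutoff, which lies inside $G$. So the outcome is $B_P$ and $b\notin B_P$, in agreement with the claim.

Otherwise $G\subseteq L_P$. Let $X$ be the cutoff of $\pi$, let $w$ be the next student, and let $T=K(X)$. By (K3), $K(G\cup X)=K(G\cup T)$. This set has $q$ members, because $T\subseteq G\cup T\subseteq L_P$. On the other hand, $r(G\cup X+w)\ge r(X+w)>q$. So $w\notin G$, and $G\cup X$ is the cutoff of $\pi'$.

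By (D) and the choice of $b$, we have $T\setminus B_P\subseteq G$ and $B_P\setminus T\subseteq G+b$. If $b\in B_P\setminus T$, then $G\cup T=G\cup(B_P-b)$ and the outcome is $A_P$. Otherwise $G\cup T=G\cup B_P$, and the outcome is $B_P$ by (K2). This proves the claim.

*Step 2.* Among the profiles at which $\pi'$ gains, take one with the shortest cutoff. Call that cutoff $X$, and let $u$ be the next student in $\pi'$. At this profile $B_P\subseteq A_P+b\subseteq L_P$, so $K(A_P+b)=B_P$. If $b$ were in $X$, (K2) would give $K(A_P+b)=A_P$. Hence $b\notin X$.

Let $\pi''$ agree with $\pi'$ up to and including $u$, and list the remaining students in the true order. We show that $\pi''$ meets the targets of $(b,u)$. Let $P$ be any profile and $X_P$ the cutoff of $\pi'$ at $P$.

Suppose $X_P\subseteq X$. Then $\pi''$ and $\pi'$ have the same outcome, and it does not contain $b$. If $b\notin B_P$, the profile is not critical and the outcome is $B_P$. If $b\in B_P$, the outcome is $A_P$, and $X_P=X$ by minimality. In that case
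$$r(B_P+u)=r(L_P+u)\ge r(A_P+u)=r(X+u)=q+1,$$
so $P$ is critical, as required.

Suppose instead that $X+u\subseteq X_P$. Since $K(X_P)\subseteq L_P$, property (K3) gives $K(L_P\cup X_P)=B_P$. By (K2),
$$K(B_P+u)=B_P\qquad\text{and}\qquad K(L_P\cup X+u)=B_P.$$
The first equation says that $P$ is not critical. Let $w$ follow $L_P$ in the true order. As $r(L_P+w)>q$, the second equation shows that $w\notin X+u$. So $L_P\cup X+u$ is a prefix of $\pi''$ followed by $w$, and it is the cutoff. The outcome is $B_P$. ∎

**Theorem 2.** *Under student-proposing DAA, with the capacity $q$ part of the input, a safe manipulation can be found or ruled out in polynomial time if $\mathcal P$ is an explicit list or the number of unknown students is fixed.*

*Proof.* By Lemma 3 we may assume an explicit list. For each pair $(b,u)$ that has a critical profile, compute the targets and append ready students for as long as possible. This ends with a complete report or a dead end. Correctness follows from Lemma 5 and Theorem 1. ∎

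**Modules.** For the lower bounds, let $q=1$ and $F=\{f_1,f_2\}$. The true ranking begins with two visible students $g>b$. The other visible students follow, then $f_1,f_2$, then everybody else.

The network consists of modules, which share three unknown students $z_1,z_2,z_3$. The *module* $\langle I;J\rangle$ *with guard* $\chi$ has a node at which these three may enter. This node also receives the $m$ outputs of a separate tester for $\chi$. Its arcs $m+2$ and $m+3$ lead to $o$ and are labelled $I$ and $J$. An unguarded module has no tester, and $m=0$.

The arc labelled $I$ is used only if at least two of $z_1,z_2,z_3$ enter the module. The arc labelled $J$ needs all three of them and all outputs. So a placement yields no itinerary, the itinerary $I$ of one module, or both itineraries of one module. In the last case we call the module *active*. A guarded module can be made active if and only if its guard is satisfiable. We always include the unguarded module $\langle(b);(\,)\rangle$, whose second label is empty.

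**Lemma 6.** *In such a market the following hold.*

1. *A report that differs from the truth only in the order of $V$ has the truthful outcome whenever there is at most one nonempty itinerary.*
2. *A safe report lists $b$ before all of $F\cup Z$.*
3. *If a report yields $\{g\}$ while $\langle I;(s,g)\rangle$ is active, then it lists a member of $I\cup F\cup Z$ before $s$.*

*Proof.* (1) The cutoff of both reports is $V$ if there is one nonempty itinerary, and $V+f_1$ if there is none.

(2) Let $w\in F\cup Z$. Send two of $z_1,z_2,z_3$, both different from $w$, to $\langle(b);(\,)\rangle$. Let all other unknown students list $c$ first and $o$ second. The truthful outcome is $\{b\}$, and $b$ is the best available student. So the cutoff of a safe report contains $b$. Since $r(\{b,w\})=2$, it does not contain $w$.

(3) Since $K(\{s,g\})=\{s\}$, the cutoff does not contain $s$, by (K2). The next student $w$ satisfies $K(\{g,w\})=\{g,w\}$ by (K3). So $w\ne s$, and $w$ precedes $s$. Being available, $w$ lies in $I\cup F\cup Z$. ∎

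**Theorem 3.** *Under student-proposing DAA with an unbounded number of unknown students, Safe Manipulation is $\Theta_2^p$-complete. Hardness holds already for $q=1$.*

*Proof.* For each pair $(b,u)$, ask whether a critical profile exists and whether a dead end exists. Both are NP queries. A dead end $Y$ is certified by one profile for each $x\notin Y$, showing that $x$ is not ready. The answers decide the problem, by Lemma 5 and Theorem 1.

For hardness we use Wagner's theorem [20]: given CNF formulas $\varphi_1,\psi_1,\dots,\varphi_n,\psi_n$, of which the satisfiable ones form an initial segment, it is $\Theta_2^p$-hard to decide whether their number is odd. The number is odd exactly when, for some $i$, the formula $\varphi_i$ is satisfiable and $\psi_i$ is not.

Let $V=\{g,b,u_1,\dots,u_n\}$. For each $i$, take the module $\langle(u_i);(b,g)\rangle$ with guard $\varphi_i$ and the module $\langle(u_i);(b)\rangle$ with guard $\psi_i$. When any of these is active, the truthful outcome is $\{b\}$.

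Suppose $\varphi_i$ is satisfiable and $\psi_i$ is not. Report $g,u_i,b$ and then the true order. This yields $\{g\}$ when the module guarded by $\varphi_i$ is active. The module guarded by $\psi_i$ is never active. Active modules with other indices yield $\{b\}$, and Lemma 6(1) covers the remaining profiles. So the report is a safe manipulation.

Conversely, a safe manipulation can gain only when a module $\langle(u_i);(b,g)\rangle$ is active, since otherwise truth yields the best available student. So $\varphi_i$ is satisfiable and the outcome there is $\{g\}$. By Lemma 6(2) and (3), $u_i$ precedes $b$. If the module guarded by $\psi_i$ were active, the cutoff could not contain $b$, and the report would be unsafe. So $\psi_i$ is unsatisfiable. ∎

**Optimal manipulation.** In [1], the decision algorithm is also used to find an optimal manipulation. Under uncertainty, a college may want the best outcome at the profile it predicts, subject to being safe. Theorem 2 does not extend to this task unless P = NP.

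**Theorem 4.** *Under student-proposing DAA with any fixed number $d\ge3$ of unknown students, it is NP-complete to decide whether some safe report gains at a given profile $P^*\in\mathcal P$. Hardness holds already for $q=1$.*

*Proof.* Membership follows from Lemma 3. Additional unknown students can be given $o$ as their only entry node, so we take $d=3$.

Given a CNF formula, let $V$ consist of $g>b>p$, followed by the literals. Besides $\langle(b);(\,)\rangle$, use these unguarded modules.

| Module | Truthful outcome when active |
|---|---|
| $\langle(p);(b,g)\rangle$ | $\{b\}$ |
| $\langle(b,U);(p,g)\rangle$ for each clause $U$, with its literals in any order | $\{g\}$ |
| $\langle(\bar\lambda);(b,\lambda,g)\rangle$ for each literal $\lambda$ | $\{b\}$ |

Let $P^*$ make the first module active.

Given a satisfying assignment, report $g$, the true literals, $p$, $b$, the false literals, and then the true order. By (1), this yields $\{g\}$ at $P^*$ and at every active clause module. The module of $\lambda$ yields $\{g\}$ if $\bar\lambda$ is true, and $\{b\}$ otherwise. With Lemma 6(1), the report is safe and gains at $P^*$.

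Conversely, let a safe report gain at $P^*$. By Lemma 6(2) and (3), $p$ precedes $b$. Every active clause module must yield $\{g\}$, so by the same lemma some literal of each clause precedes $p$.

Suppose $\lambda$ and $\bar\lambda$ both precede $b$, with $\lambda$ first. No member of $F\cup Z$ precedes $b$. So when the module of $\lambda$ is active, the cutoff ends just before $\bar\lambda$ and the outcome is $\{\lambda\}$. This is worse than $\{b\}$. Hence the literals before $b$ are consistent, and they satisfy the formula. ∎

## 6 Manipulation of college-proposing DAA

The proof of Theorem 1 begins by moving good students to the front of the report. When colleges propose, this can fill the seats too early. We use that effect to force every safe manipulation to encode a truth assignment.

**Students and triples.** Fix $q\ge2$ and variables $x_1,\dots,x_n$. The visible students are the $2n$ literals and $b,p,a_1,\dots,a_n,\ell$. The fixed students are $f_1,f_2$ and a set $Q$ of $q-2$ others. The true ranking is
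$$Q\ >\ \text{literals}\ >\ b\ >\ p\ >\ a_1>\dots>a_n\ >\ \ell\ >\ f_1>f_2\ >\ \text{everybody else}.$$
The *triples* are
$$(b,p,\ell),\qquad (x_i,p,a_i),\qquad(\bar x_i,a_i,\ell)\qquad(1\le i\le n).$$
Each triple $(\alpha,\beta,\gamma)$ satisfies $\alpha>\beta>\gamma$.

Let $\mathcal U$ be a nonempty family of sets of literals. A network *realizes* $\mathcal U$ if every placement has one of the following types, and every triple and every $U\in\mathcal U$ occurs in some placement.

| Type | Itineraries | Truthful outcome |
|---|---|---|
| 0 | at most two, each of length one | the $q$ best available students |
| 1 | $(\alpha)$ and $(\beta,\gamma)$, for a triple $(\alpha,\beta,\gamma)$ | $Q+\alpha+\beta$ |
| 2 | $(\ell)$ and $(b,p,U)$, for some $U\in\mathcal U$ in any order | $Q+b+\ell$ |

The last column follows from (1) and Lemma 2.

**Lemma 7.** *If the network realizes $\mathcal U$, then $c$ has a safe manipulation under college-proposing DAA if and only if some truth assignment makes a literal of every $U\in\mathcal U$ true.*

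*Proof.* Given such an assignment, report
$$Q,\quad\text{true literals},\quad\{a_i:x_i\text{ false}\},\quad\ell,\ p,\ b,\quad\{a_i:x_i\text{ true}\},\quad\text{false literals},$$
followed by the other students in the true order.

At a profile of type 0, the outcome consists of $Q$, the available visible students, and as many of $f_1,f_2$ as are needed. This is the truthful outcome.

For type 1, we check that $\beta$ is never listed last in its triple:

- $p$ precedes $b$.
- If $x_i$ is true, then $p$ precedes $a_i$ and $a_i$ precedes $\bar x_i$.
- If $x_i$ is false, then $p$ precedes $x_i$ and $a_i$ precedes $\ell$.

The cutoff contains $\alpha$ and at least one of $\beta,\gamma$, so it contains $\beta$. The outcome is again the truthful one.

For type 2, the cutoff ends at $\ell$. The outcome is $Q+\lambda+\ell$ for a true literal $\lambda\in U$, which is a gain. As $\mathcal U$ is nonempty, the report is a safe manipulation.

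Conversely, let $\pi$ be a safe manipulation. At types 0 and 1, truth already gives the $q$ best available students, so $\pi$ has the truthful outcome. At type 2, its outcome $T$ has $q$ members and satisfies $K(T)=T\subseteq L_P=Q\cup V$. By (1) and safety,
$$T=Q+s+\ell\quad\text{for some } s\in U+b.\tag{2}$$

Let $W$ be the set of students that $\pi$ lists before $p$. Consider a profile at which $\pi$ gains. It has type 2, with $s\in U$. Since $p$ comes before $s$ on the itinerary, $K(T+p)\ne T$. By (K2), the cutoff does not contain $p$. Therefore $Q+\ell\subseteq W$.

We claim that for every triple $(\alpha,\beta,\gamma)$,
$$\alpha,\gamma\in W\ \Longrightarrow\ \beta\in W.\tag{3}$$
Indeed, at a type 1 profile for this triple, $\alpha,\gamma\in W$ gives $r(W)\ge r(Q+\alpha+\gamma)=q$. So the outcome lies in $W$. That outcome is $Q+\alpha+\beta$.

Now use $\ell\in W$ and $p\notin W$. The triple $(b,p,\ell)$ shows that $b\notin W$. If $x_i$ and $\bar x_i$ were both in $W$, then (3) would give first $a_i\in W$ and then $p\in W$. So the literals in $W$ are consistent.

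Finally, take any $U\in\mathcal U$ and a type 2 profile for it. There $r(W+p)\ge r(Q+p+\ell)=q$, so the outcome lies in $W+p$. By (2) and $b\notin W$, the outcome contains a literal of $U\cap W$. Hence any assignment that makes the literals in $W$ true is as required. ∎

**Theorem 5.** *Under college-proposing DAA, Safe Manipulation is NP-complete for every fixed capacity $q\ge2$ and every fixed number $d\ge2$ of unknown students. For every fixed $q\ge2$, it is also NP-complete for explicit lists.*

*Proof.* Membership is clear for explicit lists, and follows from Lemma 3 for fixed $d$. That lemma also transfers hardness from $d=2$ to explicit lists. Further unknown students can be given $o$ as their only entry node. So it suffices to prove hardness for $d=2$.

Let $\mathcal U$ be the set of clauses of a CNF formula. Create one node for each triple, with arc 1 labelled $(\alpha)$ and arc 2 labelled $(\beta,\gamma)$. Create one node for each $U\in\mathcal U$, with arc 1 labelled $(\ell)$ and arc 2 labelled $(b,p,U)$. All arcs lead to $o$. Two unknown students $z_1,z_2$ may enter at every node.

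If they enter at the same node other than $o$, the placement has type 1 or 2 according to that node. Otherwise it has type 0. So the network realizes $\mathcal U$. By Lemma 7, a safe manipulation exists if and only if the formula is satisfiable. ∎

**Corollary 1.** *Unless P = NP, Safe Manipulation under college-proposing DAA cannot be decided in time $N^{f(q,d)}$ for any function $f$, where $N$ is the input size. In particular, the fixed-parameter tractability in $q$ stated in [1] does not extend to two unknown students.*

With more unknown students, a network of polynomial size can realize a family of exponential size.

**Theorem 6.** *Under college-proposing DAA with an unbounded number of unknown students, Safe Manipulation is $\Sigma_2^p$-complete for every fixed $q\ge2$.*

*Proof.* For membership, guess a report and a profile at which it gains, and check safety at all profiles.

For hardness, we are given a CNF formula $\chi(x,y)$ with $m$ clauses, where $x=(x_1,\dots,x_n)$ and $n\ge1$. It is $\Sigma_2^p$-complete to decide whether $\chi(\xi,\cdot)$ is unsatisfiable for some assignment $\xi$ to $x$ [17].

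Let $U(\xi)$ be the set of the $n$ literals that $\xi$ makes false, and put
$$\mathcal U=\{U(\xi):\chi(\xi,\cdot)\text{ is satisfiable}\}\ \cup\ \big\{\{x_1,\bar x_1\}\big\}.$$
An assignment $\xi^*$ makes a literal of $U(\xi)$ true exactly when $\xi^*\ne\xi$. So it makes a literal of every member of $\mathcal U$ true exactly when $\chi(\xi^*,\cdot)$ is unsatisfiable. By Lemma 7, it remains to realize $\mathcal U$.

Take $z_1,z_2$ and the nodes for the triples and for $\{x_1,\bar x_1\}$, as in Theorem 5. Add a tester for $\chi$, a *collector* node $\kappa$, and for each $i$ a *switch* made of two nodes $\sigma_i,\bar\sigma_i$. Among the new nodes, $z_1$ and $z_2$ may enter only at $\kappa$. The outputs of the tester lead to $\kappa$. The spare arcs of $[x_i]$ and $[\bar x_i]$ lead to $\sigma_i$ and $\bar\sigma_i$ respectively. With $t=m+n+2$ and $\sigma_{n+1}=o$, the other arcs are as follows.

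| Node | Arc | Label | Leads to |
|---|---|---|---|
| $\sigma_i$ | $1$ | none | $\bar\sigma_i$ |
| $\sigma_i$ | $2$ | $(\bar x_i)$ | $\sigma_{i+1}$ |
| $\bar\sigma_i$ | $1$ | none | $\kappa$ |
| $\bar\sigma_i$ | $2$ | $(x_i)$ | $\sigma_{i+1}$ |
| $\kappa$ | $t-1$ | $(\ell)$ | $o$ |
| $\kappa$ | $t$ | $(b,p)$ | $\sigma_1$ |

Move all tokens along unlabelled arcs first. Each switch receives at most one token from the tester and passes it to $\kappa$. So $\kappa$ receives at most $m+n$ tokens besides those of $z_1$ and $z_2$. There are three cases.

*At most $t-2$ tokens reach $\kappa$.* No label in the new part is used, and the placement has one of the types found in the proof of Theorem 5.

*Exactly $t-1$ tokens reach $\kappa$.* At least one of $z_1,z_2$ has entered at $\kappa$. The itineraries are $(\ell)$ and at most one other, of length one. This is type 0.

*Exactly $t$ tokens reach $\kappa$.* Both $z_1$ and $z_2$ have entered at $\kappa$, all outputs are used, and every switch has received a token. The literals that are on satisfy $\chi$ and include a full assignment $\xi$ to $x$. The last token visits $b$ and $p$ and then passes through the switches:

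- If $\xi$ makes $x_i$ true, it is the second token at $\sigma_i$, and visits $\bar x_i$.
- If $\xi$ makes $x_i$ false, it is the first token at $\sigma_i$ and the second at $\bar\sigma_i$, and visits $x_i$.

So the itineraries are $(\ell)$ and $(b,p,U(\xi))$, with $U(\xi)\in\mathcal U$. This is type 2.

Every satisfying assignment of $\chi$ gives a placement of the last kind. Hence the network realizes $\mathcal U$. ∎

## 7 Summary and Future Work

We studied how much of the tractability found by Aziz, Seedig and von Wedel depends on full information. Table 1 collects the answers.

| Knowledge of the college | Student-proposing | College-proposing |
|---|---|---|
| all lists | in P [1] | FPT in $q$ [1] |
| one unknown student | **in P** (Thm. 2) | in NP (Lemma 3); open |
| fixed $d\ge2$ unknown students | **in P** (Thm. 2) | **NP-complete** (Thm. 5) |
| explicit list of profiles | **in P** (Thm. 2) | **NP-complete** (Thm. 5) |
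| any number of unknown students | **$\Theta_2^p$-complete** (Thm. 3) | **$\Sigma_2^p$-complete** (Thm. 6) |

*Table 1: Complexity of Safe Manipulation with strict and complete lists, fixed capacities and responsive dominance. Bold entries are proved here. Hardness in the last column holds for every fixed $q\ge2$.*

For a college of fixed capacity, both variants are easy to manipulate under full information. Two unknown lists separate them unless P = NP. These are worst-case results, and they do not say how often safe manipulations exist in typical markets.

Two boundary cases remain open. One is college-proposing DAA with a single unknown student. The other is the problem of Theorem 4 with one or two unknown students. It would also be interesting to let the college misreport its capacity, since the reduction in Section 6 relies on seats being filled too early.
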